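# Negative Weights Are Necessary for Optimal Conditional Mean Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel ridge estimate of a conditional mean embedding (CME) is a signed measure, and its negative weights are usually treated as a defect. We prove that they are statistically necessary. If $\mathbb E[g(Y)\mid X=\cdot]$ has Sobolev smoothness $s$ in dimension $d$, the CME estimates it at the optimal rate $n^{-2s/(2s+d)}$, however rough the rest of the conditional distribution is. We show that every estimator returning a probability distribution saturates at smoothness $\max\{2,db\}$, where $b$ is the ratio of smoothness to dimension of the test functions $g$. More generally, we determine the minimax rate for every budget of negative mass, up to constants (up to a logarithm if $db=2$). Above the saturation point, every optimal estimator carries negative mass bounded away from zero. The separation persists for Gaussian and even quadratic input kernels. In high dimension it is exponential in sample complexity.

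## 1 Introduction

Many learning procedures use the law of $(X,Y)$ only through the conditional expectation operator
$$[Pg](x):=\mathbb E[g(Y)\mid X=x],$$
applied to test functions $g$ that are unknown at training time. One way to prepare for such queries is to fit a conditional probability distribution, such as a density estimate, a generative model or a Bayesian predictive distribution. Another is the conditional mean embedding (CME) [20, 11, 19], which returns $\sum_i w_i(x)g(Y_i)$ with ridge regression weights $w_i(x)$. These weights can be negative. This is inconvenient, and has been addressed by rescaling the weights [12] or by imposing positivity [8].

A standard motivation for embeddings is that they bypass density estimation. To our knowledge, it has not been established that this brings any statistical advantage over the best probability model.

The learning rates of the CME itself are well understood. Li, Meunier, Mollenhauer and Gretton [16] obtained optimal rates in the misspecified setting, building on [9]. Related and more general results appear in [21, 17, 18]. Probability models also attain optimal rates when the whole conditional law is regular [5, 15]. Existing theory does not separate the two approaches, for two reasons.

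1. The $L_2(\pi;\mathcal H_Y)$ loss of [16] cannot detect a difference. Embeddings of probability measures form a convex set, and projecting onto its closure never increases this loss.
2. Classical saturation theory shows that positive *linear* smoothers cannot exploit more than two derivatives [14]. It does not cover estimators that adapt their weights to the outputs or place mass at new points. In density estimation, a nonlinear correction does remove negative values at no cost [10].

We consider the task for which the CME was designed, namely evaluating an individual conditional expectation. We prove a **polynomial separation between the CME and all probability-valued estimators**, and identify exactly when it occurs. It follows from **matching upper and lower rates for every budget of negative mass** (Theorems 1 and 2). Probability models gain nothing from further smoothness of the target, even when the target is a quadratic polynomial (Theorem 3). In high dimension they need **exponentially many samples** where a signed estimator needs linearly many (Theorem 4).

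The main technical contribution is the lower bound. It passes Korovkin's second-moment argument through a cascade of spline spaces, each encoded in a different part of the output space.

## 2 Background

Except in Theorem 4, $E_X=[0,1]^d$ and $X$ has the uniform distribution $\pi$. The output space $E_Y$ is a second countable locally compact Hausdorff space. The conditional law of $Y$ is a Markov kernel $p(x,dy)$, and we observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

We write $\|\cdot\|$ for the norm of $L_2(\pi)$, $W^s$ for the $L_2$-Sobolev space of order $s$, and
$$\rho_n(s):=n^{-2s/(2s+d)}.$$
Constants $c,C>0$ may change between lines. They never depend on $n$ or on the budget $\eta$ introduced below.

**Interpolation Spaces:** Let $k_X$ be a Matérn kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H_X=W^{s_0}$, where $s_0>d/2$. For $0<\beta\le1$, the interpolation space $[\mathcal H]_X^\beta$ equals $W^s$ with $s=\beta s_0$, with equivalent norms [9]. Every $s>0$ arises in this way.

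**Conditional Mean Embedding:** For an output kernel $k_Y$ with feature map $\phi_Y$, the CME is $F_*(x)=\mathbb E[\phi_Y(Y)\mid X=x]$. Its regularized estimate is the embedding of the signed measure
$$\hat p_\lambda(x,\cdot)=\sum_{i=1}^n w_i(x)\delta_{Y_i},\qquad w(x)=\big([k_X(X_i,X_j)]_{ij}+n\lambda I\big)^{-1}[k_X(X_i,x)]_i. \tag{1}$$
The weights do not depend on $k_Y$. Let $\hat P_\lambda g(x)$ be the integral of $g$ against (1).

**Remark 1.** Suppose $|g|\le1$ and $\|Pg\|_{W^s}\le1$, and take $\lambda=n^{-2s_0/(2s+d)}$. Applying [16, Theorem 2] with $k_Y(y,y')=g(y)g(y')$ gives $\|\hat P_\lambda g-Pg\|^2\le C\tau^2\rho_n(s)$ with probability at least $1-4e^{-\tau}$. By [16, Theorem 4], $\tau$ may range from $1$ up to a positive power of $n$. Since always $\|\hat P_\lambda g\|\le C\lambda^{-1/2}$, integration gives
$$\mathbb E\|\hat P_\lambda g-Pg\|^2\le C\rho_n(s). \tag{2}$$
This holds for every such $g$ with the same weights, and needs no other assumption on $p$.

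## 3 Signed Approximation of the Conditional Expectation Operator

We ask which other estimators share property (2).

**Definition 1.** An *estimator* $\hat P$ assigns to the sample and to each $x$ a finite signed measure $\hat p(x,\cdot)$ on $E_Y$, measurably and possibly using independent randomness. We set $\hat Pg(x)=\int g\,d\hat p(x,\cdot)$. Writing $\hat p^-$ for the negative part, its *negative mass* is
$$\operatorname{neg}(\hat P):=\sup_p\ \mathbb E\int\hat p^-(x,E_Y)\,d\pi(x).$$
The estimator is *$\eta$-proper* if $\hat p(x,E_Y)=1$ and $\hat p^-(x,E_Y)\le\eta$ for every sample and every $x$.

The $0$-proper estimators are the probability-valued ones. We place no restriction on where $\hat p$ puts its mass or on how it is computed.

**Definition 2.** Let $\mathcal B$ be a normed space of measurable functions on $E_Y$ with $\sup|g|\le\|g\|_{\mathcal B}$. Let $\mathcal F\subseteq L_2(\pi)$ be a normed space. The *risk* of $\hat P$ is
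$$\mathcal R_n(\hat P,\mathcal F):=\sup\Big\{\mathbb E\|\hat Pg-Pg\|^2:\ p\text{ a Markov kernel},\ \|g\|_{\mathcal B}\le1,\ \|Pg\|_{\mathcal F}\le1\Big\}.$$

The estimator may know $\mathcal B$, $\mathcal F$ and $\pi$, but not $g$. The main example is $\mathcal B=\mathcal H_Y$. By (2), $\mathcal R_n(\hat P_\lambda,W^s)\le C\rho_n(s)$ for every $\mathcal B$.

**Remark 2.** Definition 2 places the source condition on the conditional expectation that is requested. This can be much smoother than the whole embedding. In instrumental variable regression, for example, the structural residual $g$ satisfies $Pg=0$, however irregularly the treatment depends on the instrument.

## 4 Learning Rates with Limited Negative Mass

We measure the size of the test space by an exponent $b\ge0$.

- **(ENT)** If $b>0$, then for every $\varepsilon\in(0,1]$ the unit ball of $\mathcal B$ has an $\varepsilon$-net in the supremum norm with at most $\exp(C\varepsilon^{-1/b})$ elements. If $b=0$, nothing is assumed.

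On $E_Y=[0,1]^{d'}$, this holds with $b=t/d'$ for the Matérn RKHS $W^t$ with $t>d'/2$ [2], and for the Hölder space of order $t>0$ [13]. Define the *saturation order*
$$\bar s:=\max\{2,db\}$$
and, for $0\le\eta\le1$,
$$\psi_n(\eta):=\begin{cases}\rho_n(s),& s\le\bar s,\\[2pt] \min\Big\{\rho_n(\bar s),\ \eta^{-\frac{d(s-2)}{2s+d}}\rho_n(s)\Big\},& s>\bar s.\end{cases}$$
In particular, $\psi_n(0)=\rho_n(\min\{s,\bar s\})$.

**Theorem 1.** *Let (ENT) hold and let $s>0$. For every $\eta\in[0,1]$ there is an $\eta$-proper estimator with*
$$\mathcal R_n(\hat P,W^s)\le C\,\psi_n(\eta).$$

Three estimators are involved. Local averaging exploits two derivatives. Aggregation over a net of test functions, using an idea of Chernov and Vovk [6], exploits $db$ derivatives. The third estimator averages at bandwidth $h$ and cancels the bias with a signed correction of mass $\eta$ at the larger scale $h/\sqrt\eta$.

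## 5 Lower Bound

For the converse, $\mathcal B$ must be as large as (ENT) allows, in the following sense.

- **(BMP)** There is a constant $A$ with this property. For all positive integers $N_1,\dots,N_L$ and all $w_1,\dots,w_L>0$ with $\sum_lw_l\le1$, there are functions $v_{l,j}:E_Y\to[0,1]$ in $\mathcal B$, for $j\le N_l$. Each attains the value $1$, the sets $\{v_{l,j}\ne0\}$ are pairwise disjoint, and for every $l$ and all real $c_j$,
$$\Big\|\sum_jc_jv_{l,j}\Big\|_{\mathcal B}\le A\,(N_l/w_l)^b\max_j|c_j|.$$

The Matérn and Hölder spaces above satisfy (BMP) with the same $b=t/d'$, in every output dimension. The space of all bounded measurable functions on an infinite $E_Y$ satisfies it with $b=0$. See Lemma 8.

**Theorem 2.** *Let (BMP) hold with $db\ne2$, and let $s>0$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $\eta\in[0,\infty]$, every estimator with $\operatorname{neg}(\hat P)\le\eta$ satisfies*
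$$\mathcal R_n(\hat P,W^s)\ge c\,\psi_n(\min\{\eta,1\}).$$
*If $db=2$, the same holds after dividing the term $\rho_n(\bar s)$ in the second case of $\psi_n$ by $(\log n)^{4+2b}$.*

Thus $\psi_n(\eta)$ is the minimax rate. Under (ENT) and (BMP), a probability-valued estimator can match the CME **if and only if $s\le\max\{2,db\}$**. Above this threshold, any procedure that turns (1) into a probability distribution loses a polynomial factor. This includes clipping, resampling, and the projection that improves the loss of [16].

**Corollary 1.** *Let (BMP) hold and let $s>\bar s$. If a sequence of estimators satisfies $\mathcal R_n(\hat P,W^s)\le K\rho_n(s)$, then for all large $n$,*
$$\operatorname{neg}(\hat P)\ge c\,K^{-\frac{2s+d}{d(s-2)}}.$$

Indeed, the first term in the minimum of Theorem 2 eventually exceeds every multiple of $\rho_n(s)$, so the second term must be at most $CK\rho_n(s)$. Hence the negative weights of an optimal estimator cannot even vanish asymptotically.

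**Remark 3.** The separation does not require pathological conditional laws. Take $E_Y=[0,1]^d$, $\mathcal B=\mathcal H_Y=W^t$ and $s>\bar s$. Theorem 2 remains true if the risk is restricted to operators with $\|P\|_{W^t\to W^t}\le C$. These satisfy the source condition of [16], with uniformly bounded norm, for every fixed exponent below $(t-d/2)/s_0$. See Appendix D.

Using a smoother input kernel does not help probability models.

**Theorem 3.** *Let (ENT) and (BMP) hold with $db\neq2$. Suppose $\mathcal F$ contains the polynomials of degree at most two and embeds continuously in $W^{\bar s}$. Then, for large $n$,*
$$\inf_{\hat P\ \text{probability-valued}}\mathcal R_n(\hat P,\mathcal F)\asymp\rho_n(\bar s)=\min\big\{n^{-\frac4{4+d}},\,n^{-\frac{2b}{2b+1}}\big\}.$$
*If $db=2$, the lower bound loses at most a factor $(\log n)^{4+2b}$.*

This applies to $[\mathcal H]_X^\beta$ for a Gaussian kernel and $0<\beta<1$ (Lemma 9). There the CME attains $n^{-1+\varepsilon}$ for every $\varepsilon>0$ [16, Theorem 2 and Remark 8].

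It also applies to the RKHS of the quadratic kernel $(1+\langle x,x'\rangle)^2$. If $(e_j)$ is an $L_2(\pi)$-orthonormal basis of that space, the signed weights $n^{-1}\sum_je_j(x)e_j(X_i)$ have risk at most $\dim(\mathcal F)/n$. By contrast, for $Y\in[0,1]$, Lipschitz test functions and $d\ge3$, the best probability model has risk of order $n^{-2/3}$.

Our last result lets the dimension grow.

**Theorem 4.** *Let $X$ be uniform on $\{-1,1\}^d$ and let $E_Y=[-1,1]^d$. Define the risk as the supremum of $\mathbb E\|\hat Pg-Pg\|^2$ over all $p$ and all $1$-Lipschitz $g$ such that $|g|\le1$ and $Pg$ is affine. Let $\mathcal M_n(\eta)$ be its infimum over $\eta$-proper estimators, and put $\Lambda=1+2\eta$. Then*
$$\Big(1-\Lambda\sqrt{2\log(2n)/d}\Big)_+^2\ \le\ \mathcal M_n(\eta)\ \le\ \frac{4\Lambda^2e^{d/\Lambda^2}}n.$$

To reach risk $1/4$, a probability-valued estimator needs $n\ge e^{d/8}/2$. A signed estimator with $\Lambda=\sqrt d$ needs only $n=44d$.

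## 6 Conclusion

We have determined how the accuracy of estimated conditional expectations depends on the negative mass allowed to the estimator. Above an explicit smoothness threshold, the CME attains rates that no conditional probability model can attain. Bypassing density estimation is therefore a statistical advantage as well as a computational one.

Our results concern the expected $L_2$ error of each fixed test function under uniform inputs. The lower bounds extend to any larger model, but we have not proved Theorem 1 for unknown input distributions. The logarithmic gap at $db=2$ remains open, as does an efficient version of the aggregation estimator.

## A Proof of Theorem 1

**Sketch of Proof.** We bound the bias and variance of local averaging, with and without a signed correction. We then construct the aggregation estimator and take the best of the three.

### A.1 Bounding the Bias

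For $0<h\le1$, put $\omega(u)=\min\{h,u/2,(1-u)/2\}$. For $x$ in the interior of $E_X$, let $K_x$ be the uniform density on the box $\prod_i[x_i-\omega(x_i),x_i+\omega(x_i)]$. Set $A_hf(x)=\int K_xf\,d\pi$. The boundary of $E_X$ is a null set, and estimators may return any probability measure there.

**Lemma 1.** *(i) If $0<s\le2$, then $\|A_hf-f\|\le Ch^s\|f\|_{W^s}$.*

*(ii) Let $s>2$, $\ell\ge h$ and $1/\ell\in\mathbb N$. Partition $E_X$ into cubes of side $\ell$, and let $Q(x)$ be the cube containing $x$. There are a constant $C_0\ge1$, independent of $h$ and $\ell$, and functions $D_x$ supported in $Q(x)$, with*
$$\int D_x\,d\pi=0,\qquad|D_x|\le C_0h^2\ell^{-2-d},$$
*such that $Tf(x):=\int(K_x+D_x)f\,d\pi$ satisfies $\|Tf-f\|\le Ch^2\ell^{s-2}\|f\|_{W^s}$.*

*Proof.* For $|\xi|\le1$, the map $u\mapsto u+\xi\omega(u)$ sends $[0,1]$ into itself and has slope at least $1/2$. A change of variables therefore gives $\|A_hf\|\le2^{d/2}\|f\|$.

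The box is centred at $x$, so $A_h$ preserves affine functions. Taylor's formula with integral remainder and the same change of variables give
$$\|A_hf-f\|_{L_2(Q)}\le Ch^2|f|_{W^2(Q^+)}. \tag{3}$$
Here $Q$ is a cube of the partition, $Q^+$ is its union with its neighbours, and $|\cdot|_{W^j}$ is the Sobolev seminorm. Taking $Q=E_X$ and interpolating between orders $0$ and $2$ proves (i).

For (ii), fix an integer $m\ge s$. Let $(e_j)$ be an $L_2(Q)$-orthonormal basis of the polynomials of degree less than $m$. Let $\Pi_Qf$ be the corresponding projection, viewed as a polynomial on $\mathbb R^d$. For $x\in Q$, define
$$D_x=\sum_j(e_j-A_he_j)(x)\,e_j1_Q.$$
Then $\int D_xf\,d\pi=(I-A_h)\Pi_Qf(x)$, which vanishes for $f=1$. On $Q^+$ we have $|e_j|\le C\ell^{-d/2}$ and $|\nabla^2e_j|\le C\ell^{-2-d/2}$. This gives the bound on $D_x$.

On $Q$ we have $Tf-f=(A_h-I)(f-\Pi_Qf)$. The Bramble–Hilbert lemma [3, Chapter 4] and scaling give
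$$|f-\Pi_Qf|_{W^2(Q^+)}\le C\ell^{j-2}|f|_{W^j(Q^+)},\qquad j\in\{2,m\}.$$
Insert this in (3), sum the squares over $Q$, and interpolate between orders $2$ and $m$. ∎

### A.2 Bounding the Variance

For a probability density $K$ with respect to $\pi$, let
$$\hat\mu_K=\frac{\sum_iK(X_i)\delta_{Y_i}}{\sum_iK(X_i)},$$
with $\hat\mu_K=\delta_{Y_1}$ if the denominator vanishes. The following bound is standard in importance sampling [1] and holds for any $\pi$.

**Lemma 2.** *If $|g|\le1$, then $\mathbb E\big(\hat\mu_K(g)-\int K\,Pg\,d\pi\big)^2\le4\min\{1,\|K\|^2/n\}$.*

*Proof.* The error is at most $2$ in absolute value. It equals
$$\hat\mu_K(g)\Big(1-\frac1n\sum_iK(X_i)\Big)+\Big(\frac1n\sum_iK(X_i)g(Y_i)-\int K\,Pg\,d\pi\Big).$$
Each summand has second moment at most $\|K\|^2/n$. ∎

We have $\|K_x\|^2=\prod_i(2\omega(x_i))^{-1}$. Treating the points within $1/n$ of the boundary separately gives
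$$\int\min\{1,\|K_x\|^2/n\}\,d\pi(x)\le\frac{2d}n+\frac{(1/h+4\log n)^d}n\le\frac C{nh^d}, \tag{4}$$
provided $h$ is at most a fixed negative power of $n$. All bandwidths below satisfy this.

### A.3 Aggregation over Test Functions

The next construction adapts the expert evaluators of [6], with the multiplicative update of [4].

**Lemma 3.** *Under (ENT) with $b>0$, some probability-valued estimator has $\mathcal R_n(\hat P,W^s)\le C\rho_n(\min\{s,db\})$.*

*Proof.* The unit ball of $W^s$ has an $\varepsilon$-net in $L_2(\pi)$ of size at most $\exp(C\varepsilon^{-d/s})$ [2]. Clip this net and the net in (ENT) to $[-1,1]$. List all pairs from the two nets as $(g_j,f_j)$, $j\le J$, with $g_j$ a function on $E_Y$ and $f_j$ a function on $E_X$.

Choose a measurable map $y\mapsto[y]$ onto a finite set $E_0\subseteq E_Y$ with $\max_j|g_j(y)-g_j([y])|\le\varepsilon$. Start from weights $\xi_{1,j}=1$. At step $i$, let $p_i(x)$ minimize
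$$\sum_j\xi_{i,j}\big(\mu(g_j)-f_j(x)\big)^2$$
over probability vectors $\mu$ on $E_0$, breaking ties by least Euclidean norm. Put
$$\alpha_{ij}=g_j([Y_i])-p_i(X_i)(g_j),\qquad\gamma_{ij}=f_j(X_i)-p_i(X_i)(g_j),$$
and update $\xi_{i+1,j}=\xi_{i,j}(1+\alpha_{ij}\gamma_{ij}/8)$. The weights stay positive because $|\alpha_{ij}|,|\gamma_{ij}|\le2$.

First-order optimality in the direction of $\delta_{[Y_i]}$ gives $\sum_j\xi_{i,j}\alpha_{ij}\gamma_{ij}\le0$. Hence $\xi_{n+1,j}\le J$. Using $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we obtain for every $j$
$$\sum_i\big\{\alpha_{ij}^2-(\alpha_{ij}-\gamma_{ij})^2\big\}\le16\log J.$$

Let $\hat p=n^{-1}\sum_ip_i$ and $\tilde f_j=\mathbb E[g_j([Y])\mid X=\cdot]$. The function $p_i$ depends only on earlier observations. Taking expectations and applying Jensen's inequality gives
$$\mathbb E\|\hat Pg_j-\tilde f_j\|^2\le\|f_j-\tilde f_j\|^2+\frac{16\log J}n.$$

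Given $g$ as in Definition 2, choose $j$ with $\sup|g-g_j|\le\varepsilon$ and $\|f_j-Pg\|\le\varepsilon$. Then $\|\tilde f_j-Pg\|\le2\varepsilon$ and $\|\hat Pg-\hat Pg_j\|\le\varepsilon$. The risk is therefore at most
$$C\big\{\varepsilon^2+(\varepsilon^{-1/b}+\varepsilon^{-d/s})/n\big\}.$$
Take $\varepsilon^2=\rho_n(\min\{s,db\})$. ∎

### A.4 The Learning Rate

By Lemma 1(i), Lemma 2 and (4), the estimator $\hat\mu_{K_x}$ has risk at most $C\{h^{2\min\{s,2\}}+1/(nh^d)\}$. The best $h$ gives $C\rho_n(\min\{s,2\})$. Together with Lemma 3, this gives a probability-valued estimator with risk at most $C\rho_n(\min\{s,\bar s\})$.

It remains to treat $s>2$ and $0<\eta\le1$. Set $h=(\eta^{s-2}/n)^{1/(2s+d)}$, so that
$$h^{2s}\eta^{2-s}=\frac1{nh^d}=\eta^{-\frac{d(s-2)}{2s+d}}\rho_n(s).$$
If $\eta<C_0h^2$, then $h^4\le Ch^{2s}\eta^{2-s}$, and $\hat\mu_{K_x}$ attains this rate.

Otherwise, choose $\ell$ with $1/\ell\in\mathbb N$ and $h\sqrt{C_0/\eta}\le\ell\le2h\sqrt{C_0/\eta}$. Then $K_x''=\ell^{-d}1_{Q(x)}$ and $K_x'=K_x''+D_x/\eta$ are probability densities bounded by $2\ell^{-d}$. The estimator
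$$\hat p(x,\cdot)=\hat\mu_{K_x}+\eta\big(\hat\mu_{K_x'}-\hat\mu_{K_x''}\big)$$
is $\eta$-proper. By Lemma 1(ii), Lemma 2 and (4), its risk is at most $C\{h^4\ell^{2s-4}+1/(nh^d)\}\le C/(nh^d)$. ∎

## B Proof of Theorems 2 and 3

**Sketch of Proof.** With probability $1/2$, the output reports the approximate location of $X$ at a random resolution. Otherwise it reports a noisy binary label.

At the coarsest resolution the conditional expectations are smooth, so the estimator must reproduce them. Consecutive resolutions are linked by test functions with $Pg=0$. If the negative mass is small, these links force the estimator to locate $X$ at the finest resolution. One more function with $Pg=0$ then forces it to estimate the label probabilities at that resolution, which the sample size does not allow.

Fix an estimator with $\operatorname{neg}(\hat P)\le\eta$ and finite risk $\delta^2=\mathcal R_n(\hat P,W^s)$. By homogeneity, for every $p$ and every $g\in\mathcal B$ with $Pg\in W^s$,
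$$\big(\mathbb E\|\hat Pg-Pg\|^2\big)^{1/2}\le\delta\max\{\|g\|_{\mathcal B},\|Pg\|_{W^s}\}. \tag{5}$$

### B.1 The Family of Distributions

**Splines.** Fix an even integer $m\ge s+3$ and a power of two $M\ge2^{d+1}md$. Let $B$ be the $m$-fold convolution of $1_{[-1/2,1/2]}$. For $k\ge0$ and $z\in2^{-k}\mathbb Z^d$, put
$$u_{k,z}(x)=\prod_iB\big(2^k(x_i-z_i)\big),\qquad r_k=M2^{-k},\qquad\sigma_k^2=\frac{dm}{12}4^{-k}.$$
Let $G_k$ be the set of $z$ for which $u_{k,z}$ is not identically zero on $E_X$. Then $|G_k|\le C2^{kd}$. We use three standard properties of cardinal B-splines; see [7, Chapter 4].

**(S1)** For $x\in E_X$, $(u_{k,z}(x))_{z\in G_k}$ is a probability vector supported within distance $r_k/4$ of $x$. It has mean $x$, and $\sum_z|z-x|^2u_{k,z}(x)=\sigma_k^2$.

**(S2)** On $E_X$ we have $u_{k-1,z}=\sum_{z'\in G_k}a_{z',z}u_{k,z'}$, where
$$a_{z',z}=\prod_i2^{1-m}\binom m{m/2+2^k(z_i'-z_i)}.$$
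For $z'\in G_k$, $(a_{z',z})_{z\in G_{k-1}}$ is a probability vector supported within distance $r_k/4$ of $z'$. It has mean $z'$, and $\sum_za_{z',z}|z-z'|^2=\sigma_{k-1}^2-\sigma_k^2$.

**(S3)** $\|\sum_zc_zu_{k,z}\|_{W^s}\le C2^{ks}\max_z|c_z|$.

The moments in (S1) follow from Poisson summation, since the Fourier transform of $B$ has zeros of order $m\ge4$ at the nonzero multiples of $2\pi$. Those in (S2) follow from $\sum_j(-1)^jj^l\binom mj=0$ for $l\le2$. No mass is lost at the boundary, because $a_{z',z}>0$ and $z'\in G_k$ imply $z\in G_{k-1}$. Property (S3) follows from bounds on derivatives of integer order and interpolation.

**Resolutions.** Fix $\ell=2^{-k_0}$ and $h=2^{-k_1}$ with
$$h\le\ell\le1,\qquad4Mh\le1,\qquad nh^d\ge1.$$
For $k_0\le k\le k_1$, let $\zeta_k=2^{-k(2-db)/(2+b)}$ and $Z=\sum_k\zeta_k$. Choose $w_k$ proportional to
$$4^{k_0-k}+1_{\{k=k_1\}}+\zeta_k/Z,$$
with $\sum_kw_k=1/2$. Each $w_k$ is at least one seventh of the displayed quantity.

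Put $\Gamma_k=2^{kdb}w_k^{-1-b}$. Let $L_n=1$ if $db\ne2$, and $L_n=(\log n)^{2+b}$ if $db=2$. Summing the geometric series $Z$ gives
$$\sum_k4^{-k}\Gamma_k\le CZ^{2+b}\le CL_nh^{2-\bar s},\qquad\Gamma_{k_1}\le Ch^{-\bar s},\qquad\frac{4^{-k}}{w_k}\le7\ell^2. \tag{6}$$

Apply (BMP) to groups of size $|G_k|$ and weight $w_k$, together with one group of size $2$ and weight $1/2$. This yields functions $v_{k,z}$ and $v_\pm$, equal to $1$ at points $y_{k,z}$ and $y_\pm$. Define $J_kc=w_k^{-1}\sum_zc_zv_{k,z}$ and $g_0=2(v_+-v_-)$. Then
$$\|J_kc\|_{\mathcal B}\le C\Gamma_k\max_z|c_z|,\qquad\|g_0\|_{\mathcal B}\le C. \tag{7}$$

**Labels.** Write $r=r_{k_1}$. Partition $[0,1)^d$ into half-open cubes $Q_i$ of side $4r$, and let $Q_i^\circ$ be the concentric open cubes of side $2r$. For a sign vector $\theta=(\theta_i)$ and $z\in G_{k_1}$, set $c^\theta_z=\theta_i$ if $z\in Q_i$, and $c_z^\theta=0$ if $z\notin[0,1)^d$. Let
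$$\kappa=\big(8n(4r)^d\big)^{-1/2}\le\tfrac12,\qquad\varphi_\theta=\kappa\sum_zc_z^\theta u_{k_1,z}.$$
By (S1), $|\varphi_\theta|\le\kappa$, and $\varphi_\theta=\kappa\theta_i$ on $Q_i^\circ$. Define
$$p_\theta(x,\cdot)=\sum_{k=k_0}^{k_1}w_k\sum_{z\in G_k}u_{k,z}(x)\delta_{y_{k,z}}+\frac{1+\varphi_\theta(x)}4\delta_{y_+}+\frac{1-\varphi_\theta(x)}4\delta_{y_-}. \tag{8}$$
The last two terms are a two-point construction of the kind used in [16]. The associated operator satisfies
$$P_\theta J_kc=\sum_zc_zu_{k,z},\qquad P_\theta g_0=\varphi_\theta. \tag{9}$$

### B.2 Small Negative Mass Forces Localization

Put $\hat u_{k,z}=\hat Pv_{k,z}/w_k$ and $\nu_k=\sum_z\max\{-\hat u_{k,z},0\}$. Since $v_{k,z}\ge0$ and $\sum_{k,z}v_{k,z}\le1$,
$$\sum_kw_k\nu_k(x)\le\hat p^-(x,E_Y). \tag{10}$$
We track the truncated and centred second moments
$$V_k(x)=\sum_{z\in G_k}q_k(z-x)\hat u_{k,z}(x),\qquad q_k(\xi)=\min\{|\xi|^2,r_k^2\}-\sigma_k^2.$$
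By (S1), $\sum_zq_k(z-x)u_{k,z}(x)=0$.

**Lemma 4.** *For $x\in E_X$ and $z'\in G_k$,*
$$0\le\sum_za_{z',z}q_{k-1}(z-x)-q_k(z'-x)\le4r_k^2.$$

*Proof.* Let $v=\sigma_{k-1}^2-\sigma_k^2$, which lies in $[0,r_k^2/16]$ by (S2). The middle expression equals
$$\sum_za_{z',z}\min\{|z-x|^2,4r_k^2\}-\min\{|z'-x|^2,r_k^2\}-v.$$
The upper bound is immediate.

If $|z'-x|\le7r_k/4$, no term of the sum is truncated, so by (S2) the sum equals $|z'-x|^2+v$. Otherwise every contributing $z$ satisfies $|z-x|\ge3r_k/2$, so the sum is at least $9r_k^2/4\ge r_k^2+v$. The lower bound follows in both cases. ∎

**Lemma 5.** *Let $(E_z)_{z\in G_k}$ be random functions such that $\mathbb E\|\sum_zc_zE_z\|^2\le D^2$ for every fixed $c$ with $\max|c_z|\le1$. Then*
$$\mathbb E\int\Big|\sum_zq_k(z-x)E_z(x)\Big|\,d\pi(x)\le C4^{-k}D.$$

*Proof.* Averaging the hypothesis over independent random signs $c_z$ gives $\mathbb E\sum_z\|E_z\|^2\le D^2$. Write
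$$q_k(\xi)=(r_k^2-\sigma_k^2)-(r_k^2-|\xi|^2)_+.$$
The constant part contributes at most $r_k^2D$. For each $x$, the second part is nonzero for at most $(2M+1)^d$ points $z$ and is bounded by $r_k^2$. By the Cauchy–Schwarz inequality it contributes at most $(2M+1)^{d/2}r_k^2D$. ∎

We measure the failure to localize by
$$e(x)=|S(x)-1|+2\sum_{|z-x|\ge r}|\hat u_{k_1,z}(x)|,\qquad S=\sum_z\hat u_{k_1,z}.$$

**Lemma 6.** *Under every $p_\theta$,*
$$\mathbb E\int e\,d\pi\le2^{-d-2}+C\delta\big(h^{-2}\ell^{2-s}+L_nh^{-\bar s}\big)+C\eta\,\ell^2/h^2.$$

*Proof.* **Coarsest level.** Take $E_z=\hat u_{k_0,z}-u_{k_0,z}$. By (5), (7), (9) and (S3), Lemma 5 applies with $D=C\delta(\Gamma_{k_0}+\ell^{-s})$. Hence
$$\mathbb E\int V_{k_0}\,d\pi\le C\delta\big(4^{-k_0}\Gamma_{k_0}+\ell^{2-s}\big). \tag{11}$$

**From level $k-1$ to level $k$.** For $z\in G_{k-1}$, take $E_z=\hat u_{k-1,z}-\sum_{z'}a_{z',z}\hat u_{k,z'}$. Then $\sum_zc_zE_z=\hat Pg$, where
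$$g=J_{k-1}c-J_k(ac),\qquad(ac)_{z'}=\sum_za_{z',z}c_z.$$
By (S2) and (9), $P_\theta g=0$. Also $\max|ac|\le\max|c|$. So (5) and (7) show that Lemma 5 applies at level $k-1$ with $D=C\delta(\Gamma_{k-1}+\Gamma_k)$. No factor $2^{ks}$ is paid in this step.

By the definition of $E_z$ and Lemma 4,
$$\begin{aligned}V_{k-1}(x)&=\sum_zq_{k-1}(z-x)E_z(x)+\sum_{z'}\Big(\sum_za_{z',z}q_{k-1}(z-x)\Big)\hat u_{k,z'}(x)\\&\ge\sum_zq_{k-1}(z-x)E_z(x)+V_k(x)-4r_k^2\nu_k(x).\end{aligned}$$
Sum over $k_0<k\le k_1$, integrate, and use (6), (10) and (11). This gives
$$\mathbb E\int V_{k_1}\,d\pi\le C\delta\big(\ell^{2-s}+L_nh^{2-\bar s}\big)+C\eta\ell^2. \tag{12}$$

**Finest level.** Dropping the index $k_1$, we have
$$r^2\sum_{|z-x|\ge r}|\hat u_z|\le\sum_z\min\{|z-x|^2,r^2\}\,|\hat u_z|\le V+\sigma^2S+2r^2\nu.$$
Since $\sigma\le r$, it follows that
$$e\le2\sigma^2/r^2+3|S-1|+2V/r^2+4\nu.$$
The first term equals $dm/(6M^2)\le2^{-d-2}$. Applying (5) to $J_{k_1}\mathbf 1$, whose conditional expectation is $1$, gives $\mathbb E\|S-1\|\le C\delta h^{-\bar s}$. By (10) and $w_{k_1}\ge1/7$, we have $\mathbb E\int\nu\,d\pi\le7\eta$. The claim now follows from (12) and $r=Mh$. ∎

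### B.3 Localization Forces Variance

Let $\hat\varphi=\hat Pg_0$. The next lemma is Assouad's argument [22].

**Lemma 7.** *For some $\theta$,*
$$\mathbb E_\theta\sum_i\int_{Q_i^\circ}|\hat\varphi-\kappa\theta_i|\,d\pi\ge2^{-d-1}\kappa.$$

*Proof.* Suppose $\theta$ and $\theta'$ differ only in coordinate $i$. Then $|\varphi_\theta-\varphi_{\theta'}|=2\kappa\sum_{z\in Q_i}u_{k_1,z}$. The sum is at most $1$ and has integral at most $(4r)^d$.

Bound the Kullback–Leibler divergence of one observation by its $\chi^2$-divergence. The divergence between the two samples is then at most
$$\tfrac23n\|\varphi_\theta-\varphi_{\theta'}\|^2\le\tfrac83n\kappa^2(4r)^d=\tfrac13.$$
By Pinsker's inequality their total variation distance is at most $1/2$. Hence, for every $x$,
$$\mathbb E_\theta|\hat\varphi(x)-\kappa\theta_i|+\mathbb E_{\theta'}|\hat\varphi(x)-\kappa\theta_i'|\ge\kappa.$$
Integrate over $Q_i^\circ$, sum over $i$ and average over $\theta$. The cubes $Q_i^\circ$ have total volume $2^{-d}$. ∎

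Fix this $\theta$ and consider
$$g_\theta=g_0-\kappa J_{k_1}c^\theta.$$
By (9), $P_\theta g_\theta=0$. So (5), (6) and (7) give $\mathbb E_\theta\|\hat Pg_\theta\|\le C\delta(1+\kappa h^{-\bar s})$.

For $x\in Q_i^\circ$, every $z$ with $|z-x|<r$ has $c_z^\theta=\theta_i$. Therefore
$$|\hat\varphi(x)-\kappa\theta_i|\le|\hat Pg_\theta(x)|+\kappa\,e(x).$$
Combine this with Lemmas 6 and 7, and divide by $\kappa$. For a constant $c_0\in(0,1)$, we obtain
$$c_0\le\delta\Big\{(nh^d)^{1/2}+h^{-2}\ell^{2-s}+L_nh^{-\bar s}\Big\}+\eta\,\frac{\ell^2}{h^2}. \tag{13}$$

### B.4 The Lower Rates

*Proof of Theorem 2.* First apply (5) directly to $g_0$. By (S3), $\|\varphi_\theta\|_{W^s}\le C\kappa h^{-s}$. Lemma 7 then gives $c\le\delta\{(nh^d)^{1/2}+h^{-s}\}$. A dyadic $h\asymp n^{-1/(2s+d)}$ yields $\delta^2\ge c\rho_n(s)$ for every estimator. This settles the cases $s\le\bar s$ and $\eta\ge c_0/2$.

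Now let $s>\bar s$ and $\eta<c_0/2$. Set
$$h_*=\max\Big\{(L_n^2/n)^{\frac1{2\bar s+d}},\ (\eta^{s-2}/n)^{\frac1{2s+d}}\Big\}.$$
Let $h$ be the power of two in $[h_*,2h_*)$. Let $\ell$ be the largest power of two not exceeding $\min\{1,h\sqrt{c_0/(2\eta)}\}$, with $\ell=1$ if $\eta=0$. The conditions of Section B.1 hold for large $n$, uniformly in $\eta$.

The last term of (13) is at most $c_0/2$. Since $h\ge h_*$ and $\bar s\ge2$,
$$L_nh^{-\bar s}\le(nh^d)^{1/2},\qquad h^{-2}\ell^{2-s}\le C\max\{h^{-2},\,h^{-s}\eta^{(s-2)/2}\}\le C(nh^d)^{1/2}.$$
Thus (13) gives
$$\delta^2\ge\frac c{nh_*^d}=c\min\Big\{L_n^{-\frac{2d}{2\bar s+d}}\rho_n(\bar s),\ \eta^{-\frac{d(s-2)}{2s+d}}\rho_n(s)\Big\},$$
which proves the theorem. ∎

*Proof of Theorem 3.* The upper bound follows from Theorem 1 with $s=\bar s$ and $\eta=0$, by homogeneity.

For the lower bound, take $m=4$, $k_0=0$ and $\eta=0$, and use $\mathcal F$ in place of $W^s$ in (5). Apart from (11), the derivation of (13) only used test functions with conditional expectation $0$ or $1$. It therefore suffices to replace (11).

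Since $\hat u_{0,z}\ge0$, (S1) gives
$$V_0(x)\le\sum_{z\in G_0}\big(|z-x|^2-\sigma_0^2\big)\big(\hat u_{0,z}(x)-u_{0,z}(x)\big).$$
Expand $|z-x|^2$. The right side becomes a combination, with bounded coefficients, of the errors of $\hat P$ on $J_0c$ for $c_z=1$, $c_z=z_i$ and $c_z=|z|^2$. These test functions have bounded norm. Their conditional expectations are $1$, $x_i$ and $|x|^2+\sigma_0^2$, all of which lie in $\mathcal F$.

Hence $\mathbb E\int V_0\,d\pi\le C\delta$, and (13) becomes $c\le\delta\{(nh^d)^{1/2}+L_nh^{-\bar s}\}$. Choose a dyadic $h\asymp(L_n^2/n)^{1/(2\bar s+d)}$. ∎

## C Proof of Theorem 4

**Upper bound.** The densities $K_x^\pm(x')=\prod_j(1\pm x_jx_j'/\Lambda)$ have means $\pm x/\Lambda$, and
$$\|K_x^\pm\|^2=(1+\Lambda^{-2})^d\le e^{d/\Lambda^2}.$$
For affine $f$ we have $(1+\eta)f(x/\Lambda)-\eta f(-x/\Lambda)=f(x)$. By Lemma 2 and Minkowski's inequality, the $\eta$-proper estimator $(1+\eta)\hat\mu_{K_x^+}-\eta\hat\mu_{K_x^-}$ has risk at most $4\Lambda^2e^{d/\Lambda^2}/n$.

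**Lower bound.** The claim is trivial if $n>2^{d-1}$, so assume $n\le2^{d-1}$. Draw a uniformly random permutation $T$ of $\{-1,1\}^d$, and let $Y=T(X)$. For each vertex $y$, put $v_y=(1-|\cdot-y|)_+$. These functions are nonzero on disjoint sets. Hence
$$g_j=\sum_y(T^{-1}y)_j\,v_y$$
is $1$-Lipschitz and bounded by $1$, and $Pg_j(x)=x_j$.

Let an $\eta$-proper estimator have risk $\delta^2$, and let $X$ be an independent query point. Averaging over $T$,
$$1-\delta\le\mathbb E\,\frac1d\sum_j(X)_j\,\hat Pg_j(X)=\frac1d\,\mathbb E\sum_y\hat Pv_y(X)\,\langle X,T^{-1}y\rangle.$$

Condition on the sample, the estimator's randomness and $X$. Put $D=\max_i|\langle X,X_i\rangle|$. If $y$ was observed, then $|\langle X,T^{-1}y\rangle|\le D$.

Otherwise $T^{-1}y$ is uniform on the unobserved inputs. All vertices sum to zero and at least half are unobserved. So the conditional mean of $\langle X,T^{-1}y\rangle$ again has modulus at most $D$.

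Finally, $\sum_y|\hat Pv_y(X)|\le\Lambda$, and the sub-Gaussian maximal inequality gives $\mathbb ED\le\sqrt{2d\log(2n)}$. Therefore $1-\delta\le\Lambda\sqrt{2\log(2n)/d}$. ∎

## D Auxiliary Results

**Lemma 8.** *On $[0,1]^{d'}$, the space $W^t$ with $t>d'/2$ and the Hölder space of order $t>0$ satisfy (BMP) with $b=t/d'$. The bounded measurable functions on an infinite $E_Y$ satisfy (BMP) with $b=0$.*

*Proof.* Choose powers of two $\varrho_l$ with $\varrho_l^{d'}\le w_l/N_l<(2\varrho_l)^{d'}$. Take $N_l$ cubes of side $\varrho_l$ for each $l$. Their total volume is at most $1$, so they can be placed as disjoint dyadic subcubes of $[0,1]^{d'}$, largest first.

In each cube, put a rescaled copy of a fixed smooth nonnegative bump that is supported in the interior and has maximum $1$. The derivatives of order $i$ of $\sum_jc_jv_{l,j}$ are bounded by $C_i\varrho_l^{-i}\max|c_j|$. Interpolation bounds either norm by $C\varrho_l^{-t}\max|c_j|$, as required.

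For bounded measurable functions, use indicators of distinct points. ∎

**Lemma 9.** *For a Gaussian kernel and $0<\beta<1$, the space $[\mathcal H]_X^\beta$ contains the polynomials of degree at most two and embeds continuously in every $W^s$.*

*Proof.* The embedding follows by interpolation, since $\mathcal H_X$ embeds in every Sobolev space.

Rescale the domain so that the kernel is $e^{-|x-x'|^2/2}$. The functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ are then orthonormal in $\mathcal H_X$. For a polynomial $f$ of degree at most two, write $f=\sum_{j\ge0}f_j$ with
$$f_j(x)=f(x)e^{-|x|^2/2}\frac{|x|^{2j}}{2^jj!}.$$
Then $\|f_j\|\le C^{j+1}/j!$ and $\|f_j\|_{\mathcal H_X}\le Cd^j\sqrt{(2j+2)!}/(2^jj!)\le C^{j+1}$. By Hölder's inequality in the eigenbasis, the norm of $f_j$ in $[\mathcal H]_X^\beta$ is at most $\|f_j\|^{1-\beta}\|f_j\|_{\mathcal H_X}^\beta$. These bounds are summable. ∎

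*Proof of Remark 3.* Sections B.2 and B.3 use only (7), (9), the label part of (8), and the inequalities $v_{k,z}\ge0$ and $\sum v_{k,z}\le1$. We realize these with a more regular family.

Take $m\ge\max\{s,t\}+3$. Let $\chi:E_Y\to[0,1]$ be smooth and equal to $1$ on $[0,1/2]^d$, chosen so that two disjoint smooth bumps $v_\pm$ fit outside its support. Replace the double sum in (8) by $\frac12\delta_{x/2}$, and set
$$v_{k,z}(y)=2w_k\chi(y)u_{k,z}(2y).$$
Then (9) and the two inequalities hold. Since $db=t$, we also have $\|J_kc\|_{W^t}\le C2^{kt}\max|c_z|\le C\Gamma_k\max|c_z|$, which is (7). The lower bound therefore holds over this family.

For the bandwidths of Section B.4, $\|\varphi_\theta\|_{W^t}\le C\kappa h^{-t}\le C$. Hence the operators
$$P_\theta g=\tfrac12g(\cdot/2)+\tfrac14\big(g(y_+)+g(y_-)\big)+\tfrac14\big(g(y_+)-g(y_-)\big)\varphi_\theta$$
are uniformly bounded on $W^t$.

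The source norm $\|F_*\|_{\beta'}$ of [16] is the Hilbert–Schmidt norm of $P:\mathcal H_Y\to[\mathcal H]_X^{\beta'}$. It is uniformly bounded when $\beta's_0<t-d/2$, because the inclusion $W^t\hookrightarrow W^{\beta's_0}$ is then Hilbert–Schmidt. ∎
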